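# FIRST-PASSAGE SPLITTING BEHIND A BOTTLENECK: SHARP LIMITS FOR EXIT QUEUES OF JACKSON NETWORKS

Claude

*Autonomous unpublished manuscript*

We determine how much can be gained by choosing the number of subpaths in multilevel splitting when the thresholds are the levels of a monitored queue and paths split only on first reaching a level. The model is a Jackson network in which jobs leave after visiting the monitored queue and some upstream node is a bottleneck. Allocation may be adaptive and state-dependent, subject to a validity condition that the usual weighted estimators satisfy. For overflow at level $k$ with a budget of $e^w$ subpaths, we find the best attainable accuracy in terms of an explicit constant $I$. If $w=\beta k$, consistent estimation is possible exactly when $\beta\ge I$. For $0<\beta<I$, the best estimator settles on a fraction of the true probability determined by the gaps between records of a Poisson process. If $\sqrt k\ll w\ll k$, the best estimator is too small by the factor $\exp\{(\theta/2+o(1))(Ik/w)^2\}$, where $\theta$ is the decay rate of the probability. If $w=O(\sqrt k)$, every valid estimator is too small by an exponential factor. One unbiased scheme, which does not use the network's rates, attains the bounds in the first two regimes. Splitting at every upcrossing of the same thresholds requires only polynomially many subpaths.

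## INTRODUCTION

Splitting estimates a small probability by restarting a simulation from states that have made progress toward the rare event. The user must choose thresholds to measure progress and decide how many subpaths to start from each state reached.

Glasserman, Heidelberger, Shahabuddin, and Zajic (1999) study the second choice. Their paths split on first reaching each threshold. For a class of models with boundedly many entry states per threshold, they show that a suitable constant splitting factor is asymptotically optimal. They also test the method outside that class, on overflow of the second of two queues in tandem. When the first queue is the bottleneck, their estimate at level 100 is about one fortieth of the true value.

Later work explains and repairs such failures through the thresholds. Glasserman et al. (1998) give necessary conditions relating thresholds to the most likely path and describe the apparent bias that can otherwise arise. Garvels et al. (2002) construct thresholds by time reversal. Dean and Dupuis (2009) characterize good thresholds through subsolutions, and Blanchet et al. (2011) prove that suitably redesigned thresholds give polynomial cost in Jackson networks.

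These results leave open what a better allocation could do with the original thresholds. The question is natural because a constant factor ignores the entry state. One could favor states with a long upstream queue, in the spirit of Melas (1994), or learn which states to favor during the run.

We answer this question for an exit queue of a Jackson network with an upstream bottleneck. Our bounds cover every scheme that is *valid* in the sense of §1.2. Roughly, a valid scheme may use the model to allocate effort, but its estimate must come from the simulated paths. With overflow level $k$ and an expected number of subpaths at most $e^w$, there are three regimes.

- If $w=\beta k$, any $\beta>0$ suffices to recover a fixed fraction of the probability, and we identify the best fraction. It equals one only when $\beta\ge I$. The constant splitting factor is consistent for every $\beta>I$, so no valid allocation improves its exponent for consistent estimation.
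- If $\sqrt k\ll w\ll k$, the best ratio of estimate to true value is $\exp\{-(\theta/2+o(1))(Ik/w)^2\}$.
- If $w=O(\sqrt k)$, every valid estimate has the wrong exponential rate.

The tandem example shows the reason. On the way to overflow, the first queue builds up while the second behaves normally. During this phase a path can split only when the second queue sets a new record. The buildup between two records must occur within one subpath, so a small budget sees only paths with many well-spaced records. Queue lengths have geometric tails, and $m$ such records have probability about $e^{-\theta m^2/2}$.

We borrow several tools. The use of time reversal for overflow paths follows Anantharam et al. (1990) and Blanchet et al. (2011). Giving equal effort to every occupied state is the idea behind the weighted ensemble of Huber and Kim (1996). Measuring sample size through convergence in probability and truncated moments parallels Chatterjee and Diaconis (2018). Our contribution is the reduction of all valid allocations to a problem about records, together with the solution of that problem.

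Section 1 gives the setting and §2 the reduction. The main results are in §3, and §4 compares them with other forms of splitting. Section 5 discusses restrictions. Longer proofs are in the appendix.

## 1. THE SETTING

### 1.1. The Network

Consider an open Jackson network of single-server nodes $0,1,\dots,d$. It has service rates $\mu_i$, routing probabilities $p_{il}$, throughputs $\lambda_i>0$, and utilizations $\rho_i=\lambda_i/\mu_i<1$. Node 0 is monitored. We drop its subscript and set $\theta=\log(1/\rho)$.

ASSUMPTION 1. *Jobs leave the network after service at node 0.*

We scale time so that the external arrival rates and service rates sum to one, and use the uniformized chain. Its steps are driven by i.i.d. events, each an external arrival or a potential service completion with its routing decision. A state is $(z,x)$, where the *level* $z$ is the queue length at node 0 and $x\in\mathbb Z_+^d$ lists the others. We write $|\cdot|$ for the $\ell^1$ norm.

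Start from the empty state $o$. Let $\tau$ be the return time to $o$ and $T_j$ the first time at level $j$. We wish to estimate
$$\gamma_k=P(T_k<\tau).$$
Uniformization changes this probability only by a constant factor. Write $(j,X_j)$ for the state at time $T_j$.

The stationary distribution is
$$\pi(z,x)\propto\rho^ze^{-V(x)},\qquad V(x)=\sum_{i=1}^d x_i\log(1/\rho_i).$$
The time-reversed chain is a Jackson network with the same service rates, routing probabilities $p^*_{il}=\lambda_lp_{li}/\lambda_i$, and external rates $a_i^*=\lambda_i(1-\sum_lp_{il})$ (Kelly 1979). By Assumption 1, its node 0 is an autonomous $M/M/1$ queue.

While that node is busy, the fluid arrival rates at the other nodes of the reversed network, started empty, are the unique solution of
$$\nu_l=a_l^*+\mu p^*_{0l}+\sum_{i=1}^d\min(\nu_i,\mu_i)p^*_{il},\qquad 1\le l\le d \tag{1}$$
(Goodman and Massey 1984). Define
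$$x_l^*=\frac{(\nu_l-\mu_l)^+}{\mu-\lambda},\qquad I=V(x^*).$$

ASSUMPTION 2. *There is an upstream bottleneck, in the sense that $I>0$.*

Both assumptions hold throughout. Constants $C$ depend only on the network. Positive constants $c$ may also depend on other fixed parameters. Neither depends on $k$.

### 1.2. Valid Schemes

A *trial* from $(j,x)$ runs the chain with fresh randomness until it reaches level $j+1$ or enters $o$. Let $P_j(x,y)$ be the probability that it ends at $(j+1,y)$.

A *scheme* begins with the single stored state $o$. It repeatedly selects a stored state below level $k$, runs a trial from it, and stores the endpoint if the trial succeeds. It eventually returns an estimate $\hat\gamma_k\ge0$. Its decisions may be randomized and may depend on the network's rates and on everything observed. It has *budget* $e^w$ if its expected number of trials is at most $e^w$. A sequence of schemes is *consistent* if $\hat\gamma_k/\gamma_k\to1$ in probability.

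Some condition is needed to exclude a scheme that simply computes $\gamma_k$. Given a set $B$ of triples $(j,x,y)$, the *$B$-censored simulator* declares a trial from $(j,x)$ a failure if it ends at $(j+1,y)$ with $(j,x,y)\in B$. Call a scheme *valid* if, for every $B$, running it unchanged on this simulator gives
$$E[\hat\gamma_k]\le P\bigl(T_k<\tau,\ (j,X_j,X_{j+1})\notin B\text{ for all }j<k\bigr). \tag{2}$$

The usual weighted schemes are valid. Suppose that $o$ starts with weight one, each trial carries part of a state's weight, and no reweighting increases the conditional expected weight of any state. Multiply each weight by its state's censored overflow probability and sum. The result is a nonnegative supermartingale, so the weight reaching level $k$ satisfies (2). This covers state-dependent factors, pilot runs, fixed-effort resampling, Russian roulette, truncation, and merging of identical states.

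Our positive results use the *stratified scheme*. Put
$$n=\lfloor e^w/(k^2(k^2+1)^d)\rfloor.$$
Proceed level by level. Run $n$ trials from each distinct stored state $(j,x)$ with $|x|\le k^2$, and one trial from each other distinct stored state. Let $\hat P_j(x,\cdot)$ be the observed frequencies, and return
$$\hat\gamma_k=\sum_{x_1,\dots,x_k}\ \prod_{j<k}\hat P_j(x_j,x_{j+1}),\qquad x_0=0.$$

Each level uses at most $n(k^2+1)^d$ more trials than the preceding one, so the budget is respected. We may imagine all rows $\hat P_j(x,\cdot)$ generated independently in advance. This shows that the scheme is unbiased under any censoring, and hence valid.

## 2. SPLITTING AS A PROBLEM ABOUT RECORDS

### 2.1. The Probability of One Trial

A *passage* from $(j+1,y)$ to $(j,x)$ is a path of the reversed chain between these states whose intermediate states differ from $o$ and have level at most $j$. Let $g_j(y,x)$ be the sum of the probabilities of all such passages. Reversing each path gives
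$$P_j(x,y)=\rho e^{V(x)-V(y)}g_j(y,x)\le e^{V(x)-V(y)}. \tag{3}$$
For the inequality, note that a passage starts with a downward step, which has probability $\mu$. The expected number of visits to level $j$ before the next visit to $j+1$ is then $1/\lambda$.

Call a passage *$a$-thin* if its endpoints satisfy $g_j(y,x)<e^{-a}$. Summing over starting times and endpoints shows that, from any initial state of the reversed chain,
$$P(\text{the first $n$ steps contain an $a$-thin passage})\le n(2n+1)^de^{-a}. \tag{4}$$

### 2.2. What a Scheme Can See

Let $D=\max_{j<k}\{V(X_{j+1})-V(X_j)\}$, and define
$$F_k(u)=P(D\le u\mid T_k<\tau),$$
$$G_k(u)=P\bigl(|X_j|\le k^2,\ P_j(X_j,X_{j+1})\ge e^{-u}\text{ for all }j<k\bigm|T_k<\tau\bigr).$$
In the next two lemmas, $k$ is large and $\sqrt k\le w\le k^2$.

LEMMA 1. *For any valid scheme with budget $e^w$, there is an event $\Omega_k$ of probability at least $1-1/k$ such that*
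$$E[\hat\gamma_k;\Omega_k]\le\gamma_kF_k(w+C\log k).$$

PROOF. Put $u=w+(3d+2)\log k$, and let $B$ consist of the triples with $V(y)-V(x)>u$. Let $\Omega_k$ be the event that no trial falls in $B$.

Until one does, all stored states have $V\le ku$. By (3), a trial from such a state falls in $B$ with probability at most
$$\sum_{y:\,V(y)>V(x)+u}e^{V(x)-V(y)}\le C(ku)^de^{-u}.$$
Multiplying by the expected number of trials gives $P(\Omega_k^c)\le1/k$. Run the original and censored simulations with the same randomness. They agree on $\Omega_k$, so (2) gives the result. □

LEMMA 2. *For the stratified scheme and any fixed $\delta>0$,*
$$P\bigl(\hat\gamma_k\ge(1-\delta)\gamma_kG_k(w-C\log k)\bigr)\to1.$$

PROOF. Put $u=\log(n/k^2)\ge w-C\log k$. Let $S\le\hat\gamma_k$ be the sum over the sequences counted by $G_k(u)$, so that $ES=\gamma_kG_k(u)$. For transitions in these sequences,
$$E[\hat P_j(x,y)\hat P_j(x',y')]\le(1+k^{-2})P_j(x,y)P_j(x',y').$$
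Indeed, different rows are independent, different entries of one row are negatively correlated, and each entry has relative variance at most $e^u/n=k^{-2}$. Independence across levels gives $ES^2\le(1+k^{-2})^k(ES)^2$. Apply Chebyshev's inequality. □

### 2.3. The Path to Overflow

Let $P^*$ be the law of the reversed chain $(Z_n,Y_n)$, started with $Z_0=k$ and with $P^*(Y_0=y)$ proportional to $e^{-V(y)}$. Let $\zeta$ be its first time at level 0 and $\sigma$ its first time at $o$. Put
$$A=\{Z_n<k\text{ for }1\le n\le\sigma\}.$$
Reversing paths shows that
$$\gamma_k=\rho^kP^*(A)\prod_{i=1}^d(1-\rho_i)^{-1}, \tag{5}$$
and that the conditioned overflow path, read backward, has law $P^*(\cdot\mid A)$. In this representation $X_j=Y_{t_j}$, where $t_j$ is the last time at level $j$ up to $\sigma$.

It is convenient to work under
$$Q=P^*(\,\cdot\mid Z_n<k\text{ for }1\le n\le\zeta).$$
The conditioning event has probability at least $\mu-\lambda$. An event is *negligible* if its $Q$-probability is at most $e^{-ck}$ for large $k$.

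We call $[0,\zeta]$ the *descent*. After it, cut the driving events into *cycles* at successive visits to level 0. A step that remains at level 0 is itself a cycle. Under $Q$, the cycles are i.i.d. and independent of the descent. Their lengths have mean $1/(1-\rho)$ and a finite exponential moment. Their heights satisfy the gambler's ruin formula
$$P(H\ge h)=\frac{\mu-\lambda}{\rho^{-h}-1}\quad(h\ge1),\qquad\text{so}\quad P(H=h)\sim\mu(1-\rho)^2\rho^h. \tag{6}$$

Let $J-1$ be the highest level visited in $[\zeta,\sigma]$. For $j\ge J$, the time $t_j$ lies in the descent. For $1\le j<J$, it lies in a *record cycle*, meaning a cycle of positive height that is higher than all later cycles before $\sigma$.

To describe the upstream queues we use the reflection map. For a right-continuous path $f$ in $\mathbb R^d$ with left limits and $f(0)\ge0$, there is a unique nonnegative path
$$\psi_l=f_l+L_l-\sum_{i=1}^dL_ip^*_{il}$$
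in which each $L_i$ is nondecreasing, starts at zero, and increases only when $\psi_i=0$. Both $\psi$ and $L$ are Lipschitz functions of $f$ in the uniform norm (Harrison and Reiman 1981; Chen and Yao 2001, Theorem 7.2).

Let $\varphi$ be the reflection of $x^*+bt$, where
$$b_l=a_l^*+\lambda p^*_{0l}+\sum_{i=1}^d\mu_ip^*_{il}-\mu_l.$$
The following two lemmas are proved in the appendix.

LEMMA 3. *The function $V(\varphi(t))$ decreases strictly until it reaches zero at a finite time $t^*$, and then remains there.*

Set $v(s)=V(\varphi(t^*-s))$ for $0\le s\le t^*$, and $v(s)=I$ for $s>t^*$. This function describes the upstream buildup in forward time.

LEMMA 4. *There is an integer $K$ such that, for each $\epsilon>0$, the following hold outside a negligible event.*

*(a) The event $A$ occurs and $\sigma\le Kk$.*

*(b) $J\le\epsilon k$, and $|V(X_j)-I(k-j)|\le\epsilon k$ for $J\le j\le k$.*

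*(c) $|\sigma-\zeta-t^*k|\le\epsilon k$, and $|V(Y_n)-kv((\sigma-n)/k)|\le\epsilon k$ for $\zeta\le n\le\sigma$.*

In particular, $\gamma_k=\Theta(\rho^k)$, and $Q$ differs from the law of the reversed overflow path by at most $e^{-ck}$ in total variation.

## 3. THE BEST ATTAINABLE ACCURACY

### 3.1. Exponential Budgets

Take a Poisson process on $(0,\infty)\times\mathbb Z$ in which points of height $h$ occur at rate $\mu(1-\rho)^3k\rho^h$. Let $S_h$ be the time of the first point of height at least $h$. Define
$$\Phi_k(\beta)=P\Bigl(\sup_{h\in\mathbb Z}\{v(S_{h+1})-v(S_h)\}\le\beta\Bigr).$$
This depends on $k$ only through the fractional part of $\theta^{-1}\log k$. Such dependence is familiar for maxima of discrete variables (Anderson 1970). The next lemma is proved in the appendix.

LEMMA 5. *If $\beta_k\to\beta>0$, then $F_k(\beta_kk)-\Phi_k(\beta)\to0$.*

THEOREM 1. *Under Assumptions 1 and 2, fix $\beta>0$ and let the budget be $e^{\beta k}$.*

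*(i) For any sequence of valid schemes, there are events $\Omega_k$ with $P(\Omega_k)\to1$ and*
$$E[\hat\gamma_k;\Omega_k]\le(\Phi_k(\beta)+o(1))\gamma_k.$$

*(ii) For the stratified scheme, $\hat\gamma_k/\gamma_k-\Phi_k(\beta)\to0$ in probability.*

*(iii) If $\beta\ge I$, then $\Phi_k(\beta)=1$. If $\beta<I$, then $\Phi_k(\beta)$ is bounded away from zero and one, uniformly in $k$.*

Hence consistent valid schemes with this budget exist exactly when $\beta\ge I$. For smaller $\beta$, the stratified estimator is unbiased, yet independent runs agree closely on a value that is too low.

PROOF. Part (i) follows from Lemmas 1 and 5. By (3), Lemma 4(a), and (4) with $a=\sqrt k$,
$$G_k(u)\ge F_k(u-\sqrt k-\theta)-o(1).$$
Lemmas 2 and 5 now show that the negative part of $\hat\gamma_k/\gamma_k-\Phi_k(\beta)$ tends to zero in probability. It is bounded, so it also tends to zero in mean. By (i), the mean of the positive part on $\Omega_k$ tends to zero. This proves (ii).

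For (iii), the increments of $v(S_h)$ are nonnegative and sum to $I$, which settles $\beta\ge I$. Suppose $\beta<I$. Shifting heights replaces $k$ in the Poisson rates by a number in $[\rho,1]$. The event $\{v(S_0)<I-\beta,\ S_1>t^*\}$ then has probability bounded below, and it produces an increment larger than $\beta$. For a fixed integer $r>2I/\beta$, the event
$$\{(h-1)I/r<v(S_h)<hI/r\text{ for }h=1,\dots,r\}$$
also has probability bounded below. It makes every increment smaller than $\beta$. □

### 3.2. Subexponential Budgets

For smaller budgets we need the lower tail of $D$. Put
$$\Psi_k(w)=\frac\theta2\left(\frac{Ik}{w}\right)^2.$$
We write $a_k\ll b_k$ for $a_k/b_k\to0$. The main estimate, proved in the appendix, is the following.

LEMMA 6. *Fix $0<\delta<1$.*

*(i) There is an $M$ such that $F_k(w)\le e^{-(1-\delta)\Psi_k(w)}$ whenever $k$ is large and $M\sqrt k\le w\le k/M$.*

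*(ii) If $\sqrt k\ll w\ll k$, then $G_k(w)\ge e^{-(1+\delta)\Psi_k(w)}$ for large $k$.*

THEOREM 2. *Under Assumptions 1 and 2, let the budget be $e^w$, where $w=w_k$.*

*(i) If $\sqrt k\ll w\ll k$, then for any sequence of valid schemes and any $\delta>0$,*
$$P\bigl(\hat\gamma_k\le\gamma_ke^{-(1-\delta)\Psi_k(w)}\bigr)\to1.$$

*(ii) In the same range, the stratified scheme satisfies*
$$\frac{\log(\hat\gamma_k/\gamma_k)}{\Psi_k(w)}\to-1\quad\text{in probability}.$$

*(iii) If $w=O(\sqrt k)$, there is a $c>0$ such that $P(\hat\gamma_k\le e^{-ck}\gamma_k)\to1$ for any sequence of valid schemes.*

PROOF. In the range of (i) and (ii), $\Psi_k(w)\to\infty$ and $\Psi_k(w\pm C\log k)\sim\Psi_k(w)$. Lemmas 1 and 6(i), with Markov's inequality, give (i). Lemmas 2 and 6(ii) supply the matching bound for (ii). For (iii), enlarge the budget to $\exp(M'\sqrt k)$ with $M'$ large, and apply Lemmas 1 and 6(i) again. □

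Thus valid estimators satisfying even the weak requirement $k^{-1}\log\hat\gamma_k\to-\theta$ in probability exist if and only if $w_k/\sqrt k\to\infty$.

## 4. COMPARISONS AND AN EXAMPLE

### 4.1. Factors That Depend Only on the Level

In the method of Glasserman et al. (1999), each path entering level $j$ starts an independent number of trials with a prescribed mean. The estimator is the number of paths reaching level $k$ divided by the product of these means, averaged over replications. The *constant rule* uses mean $R=1/\rho$ and randomizes between the nearest integers.

THEOREM 3. *Under Assumptions 1 and 2, let the budget be $e^{\beta k}$. If $\beta>I$, the constant rule, with as many replications as the budget permits, is consistent. If $\beta<I$, any choice of prescribed means gives $P(\hat\gamma_k\le e^{-ck}\gamma_k)\to1$.*

PROOF. By Lemma 4, $W=\max_jV(X_j)$ lies within $\epsilon k$ of $Ik$ outside a negligible event.

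Suppose $\beta>I+\epsilon$, and put $u=(I+\epsilon)k$. Let $h_j(x)$ be the overflow probability from $(j,x)$. Reversing paths and using (7) in the appendix gives
$$h_j(x)\le C\rho^{k-j}e^{V(x)}E^*\sigma\le Ck\rho^{k-j}e^{V(x)}.$$
Let $N'$ count the paths in one replication that reach level $k$ with $W\le u$. Then $EN'=(1-o(1))R^k\gamma_k=\Theta(1)$. Classifying pairs of paths by their last common entry state gives
$$E[N'(N'-1)]\le C\sum_{j<k}\ \sum_{x:\,V(x)\le u}R^jP(T_j<\tau,X_j=x)\bigl(R^{k-j}h_j(x)\bigr)^2\le Ck^2e^u.$$
A replication uses $O(k)$ trials on average, so Chebyshev's inequality applies within the budget. The omitted paths contribute mean $o(\gamma_k)$. This proves consistency.

Suppose next that $\beta+2\epsilon<I$. The reversal in §2.3, with $j$ in place of $k$, gives $P(X_j=x\mid T_j<\tau)\le Ce^{-V(x)}$. The expected number of entries with $V>(\beta+\epsilon)k$ is therefore at most a polynomial in $k$ times $e^{-\epsilon k}$. With probability tending to one there are none. The remaining paths contribute mean at most $e^{-ck}\gamma_k$, and Markov's inequality completes the proof. □

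Below the exponent $I$, state-dependent allocation thus reduces an exponential error to a constant factor. It cannot lower the exponent needed to remove the error.

### 4.2. Splitting at Every Upcrossing

Glasserman et al. (1999) mention the alternative, used in RESTART, of splitting at thresholds already visited (Villén-Altamirano and Villén-Altamirano 1991). Once allocation can depend on the state, the two choices of splitting times differ exponentially in cost.

THEOREM 4. *Under Assumptions 1 and 2, suppose a trial ends, and splitting is permitted, at every arrival to node 0. Then a stratified scheme is consistent with polynomially many trials.*

PROOF. Index stages by the number of arrivals to node 0, and make level $k$ absorbing. For $k^2$ stages, run $n$ trials from each distinct stored state of size at most $k^2$. Discard everything else. The resulting estimator has mean at most $\gamma_k$.

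In the reversed chain, an arrival at node 0 followed by a service event there produces a downward step. This pair of events has probability $\lambda\mu$. Hence, with probability tending to one, the overflow path has at most $Kk$ steps and each of its stages has at most $C\log k$ steps. Each such stage has probability at least $k^{-C'}$ for a constant $C'$.

Take $n=\lceil k^{C'+3}\rceil$. The proof of Lemma 2 gives relative variance at most $(1+k^{-3})^{k^2}-1\to0$ for the sum over sequences whose transitions all have probability at least $k^{-C'}$. This sum has mean $(1-o(1))\gamma_k$, and the rest of the estimator has mean $o(\gamma_k)$. □

### 4.3. Two Queues in Tandem

Let node 1 feed node 0, with $\rho_1>\rho$. Then $v$ is linear on $[0,t^*]$ and
$$I=\frac{1-\rho/\rho_1}{1-\rho}\,\log\frac1{\rho_1}.$$

Break ties between heights in the Poisson process using independent uniform labels. The resulting record times include all the $S_h$ and form a Poisson process of intensity $ds/s$. The largest gap this process cuts in $(0,1)$ is at most $a$ with probability $\varrho(1/a)$, where $\varrho$ is Dickman's function (see Arratia et al. 2003). Adding points can only shorten gaps, so
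$$\Phi_k(\beta)\le\varrho(I/\beta).$$
For $1\le u\le2$, $\varrho(u)=1-\log u$.

The failing example in Table 5 of Glasserman et al. (1999) has $\rho_1=3/4$ and $\rho=1/2$. Here $I=\frac23\log\frac43\approx0.192$ and $\theta\approx0.693$. Asymptotically, no valid estimator can concentrate above $0.90\gamma_k$ with budget $e^{0.9Ik}$, or above $0.31\gamma_k$ with budget $e^{Ik/2}$.

## 5. CONCLUDING REMARKS

Under our assumptions, the accuracy available to first-passage splitting is determined by the largest upstream buildup between successive records of the monitored queue. Knowledge of the network's rates does not improve on the stratified scheme, to the precision of Theorems 1 and 2.

The limits concern valid schemes that split at first passages of the monitored queue. Other thresholds, or the extra splitting times of §4.2, avoid them. Assumption 1 makes the reversed monitored queue autonomous, and we have not treated networks in which jobs can return to it. We have also not determined the best constant in Theorem 2(iii). All the results are asymptotic, so they do not predict the error of a particular run at level 100.

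## APPENDIX: PROOFS

PROOF OF LEMMA 3. We use an entropy calculation of a kind standard for fluid models (compare Bramson 1996). Merge node 0 and the outside into one node $\partial$. Let $q_{il}$ be the equilibrium flow rates of the reversed network. These balance at every node.

The path $\varphi$ and its regulator $L$ are Lipschitz in time. Put $f_i=(\mu_i-L_i')/\lambda_i$ and $f_\partial=1$. For almost every $t$,
$$\varphi_l'=\sum_iq_{il}f_i-\lambda_lf_l.$$
If $\varphi_l>0$, then $f_l=1/\rho_l$. If $\varphi_l=0$, then $\varphi_l'=0$, so $f_l$ is a weighted average of the $f_i$. These conditions determine $f\ge1$ from the set of nonempty nodes. It follows that
$$\frac d{dt}V(\varphi)=\sum_l\varphi_l'\log f_l=\sum_{i,l}q_{il}f_i\log\frac{f_l}{f_i}\le\sum_{i,l}q_{il}(f_l-f_i)=0.$$
Equality forces $f\equiv1$, which means that all nodes are empty. There are finitely many sets of nonempty nodes, so the derivative is bounded away from zero while $\varphi\ne0$. □

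PROOF OF LEMMA 4. A stable Jackson network is geometrically ergodic, so its return time to $o$ has a finite exponential moment (Fayolle et al. 1993). The hitting time of $o$ from stationarity then has an exponential tail. Dividing by $\pi(s)$ gives, for the reversed chain started at any state $s$,
$$P_s(\sigma>n)\le Ce^{C|s|-n/C}. \tag{7}$$

Fix a small $\delta>0$. Outside a negligible event, $|Y_0|\le\delta k$, and (7) gives $\sigma\le Kk$ for a suitable integer $K>t^*+1$. By (6), we may also assume that the first $Kk$ cycles have heights below $\delta k$. This proves (a) and the bound on $J$.

Let $N_n$ count the first $n$ steps that begin with node 0 busy. Let $L_{n,i}$ be $\mu_i$ times the number that begin with node $i$ empty. Under $P^*$,
$$Z_n=k+\lambda n-\mu N_n+\xi_{n,0},$$
$$Y_{n,l}=Y_{0,l}+nb_l+(\mu N_n-\lambda n)p^*_{0l}+\xi_{n,l}+L_{n,l}-\sum_{i=1}^dL_{n,i}p^*_{il},$$
where $\xi$ is a martingale with bounded increments. By Azuma's inequality, we may assume $|\xi_n|\le\delta k$ for $n\le2Kk$. Hold $Y$ constant and interpolate $L$ linearly between steps. Then $Y$ is the reflection of a path within $O(1)$ of the terms not involving $L$.

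During the descent, $N_n=n$. By (1), the reflection of the linear path with slopes $b_l+(\mu-\lambda)p^*_{0l}$ has slopes $(\nu_l-\mu_l)^+$. Lipschitz continuity gives, for $n\le\zeta$,
$$Z_n=k-(\mu-\lambda)n+O(\delta k),\qquad Y_n=(k-Z_n)x^*+O(\delta k).$$
This proves (b) when $\delta$ is small.

For $n\le Kk$, the equation for $Z$ gives $\mu(N_{\zeta+n}-N_\zeta)=\lambda n+O(\delta k)$. Hence
$$Y_{\zeta+n}=k\varphi(n/k)+O(\delta k).$$
For small $\delta$, Lemma 3 shows that the network cannot empty before $\zeta+(t^*-\epsilon)k$. At time $\zeta+\lceil t^*k\rceil$ it contains $O(\delta k)$ jobs. By (7), it empties within a further $\epsilon k/2$ steps outside a negligible event. Since $v$ is Lipschitz and $\epsilon$ is arbitrary, (c) follows. □

In the remaining proofs, $\ell=\lceil\theta^{-1}\log k\rceil$, so that $\rho<k\rho^\ell\le1$.

PROOF OF LEMMA 5. It suffices to consider subsequences along which $k\rho^\ell\to\kappa$. Represent a cycle starting at time $n$ with height $H$ by the point $((n-\zeta)/k,H-\ell)$. By (6) and the law of large numbers for cycle lengths, these points converge to a Poisson process with rate $\mu(1-\rho)^3\kappa\rho^h$ at height $h$. The convergence holds on every set $[0,K]\times[-a,\infty)$.

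Read the limiting process backward from $t^*$, and define $S_h$ accordingly. Only $\min(S_h,t^*)$ matters below. For $1\le j<J$, the time $t_j$ lies in the last cycle before $\sigma$ of height at least $j$. Lemma 4(b,c) therefore gives
$$V(X_{\ell+h})/k\Rightarrow v(S_h),$$
jointly over any finite set of $h$.

The other increments do not affect the limit. As $a\to\infty$, the limiting probability that $\ell-a<J\le\ell+a$ tends to one. On this event, increments above level $\ell+a$ are $o(k)$ in probability by Lemma 4(b). By Lemma 4(c) and the monotonicity of $v$, those below level $\ell-a$ are at most $V(X_{\ell-a})+o(k)$. Finally, $v(S_{-a})\to0$. Thus
$$D/k\Rightarrow\Delta=\sup_h\{v(S_{h+1})-v(S_h)\}.$$

The increments sum to $I$, so the supremum is positive and attained. Each $S_h$ has a density, and $S_{h+1}-S_h$, given $S_h$, is either zero or exponential. Since $v$ is strictly increasing on $[0,t^*]$, no increment has a positive atom. Hence $\Delta$ has no atoms, and $F_k(\beta_kk)\to P(\Delta\le\beta)$.

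The process defining $\Phi_k$ differs from the limiting one by a shift of heights and a time scaling that tends to one. So $\Phi_k(\beta)$ has the same limit. □

PROOF OF LEMMA 6(i). Fix a small $\epsilon>0$. For sufficiently small $\eta>0$, outside a negligible event every set of at most $\lceil2\eta k\rceil$ of the first $Kk$ cycles has total length at most $\epsilon k$. This follows from a Chernoff bound and a union bound, since the exponential growth rate of the number of such sets vanishes as $\eta\to0$. Assume this property and the conclusions of Lemma 4.

Call a record cycle *early* if at least $\lceil2\eta k\rceil$ cycles follow it before $\sigma$. The other record cycles lie within $\epsilon k$ steps of $\sigma$, so $V\le C\epsilon k$ throughout them.

Suppose $D\le w$ and there are $r\le\eta k$ early record cycles. Follow $V(X_j)$ from the largest $j$ with $t_j$ in one of the other record cycles, or from $j=0$, up to $j=J$. Increments within early record cycles total at most $C\epsilon k$. There are $r+1$ further increments, each at most $w$. Therefore
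$$(I-C\epsilon)k\le V(X_J)\le(r+1)w+C\epsilon k.$$
For a suitable constant $C_1$, the number of early record cycles is thus at least
$$m=\lfloor(I-C_1\epsilon)k/w\rfloor-1.$$
This also holds if $r>\eta k$, because $m=O(\sqrt k)$.

Divide the first $Kk$ cycles into blocks of $\lfloor\eta k\rfloor$, and put $s=\lceil\sqrt m\rceil$. By (6), the probability that some complete block has all heights below $\ell-s$ is at most $(C/\eta)\exp(-c\rho^{-s})$.

Suppose there is no such block. Every early record cycle is followed by a complete block before $\sigma$. So there are $m$ cycles with distinct heights, all at least $\ell-s$. The probability of this is at most
$$\sum_{\ell-s\le h_1<\dots<h_m}\ \prod_{i=1}^m Ck\rho^{h_i}\le(C\rho^{-s})^m\rho^{m(m-1)/2}.$$
Altogether,
$$F_k(w)\le e^{-ck}+(C/\eta)\exp(-c\rho^{-\sqrt m})+\exp(-\theta m^2/2+Cm^{3/2}).$$
If $M\sqrt k\le w\le k/M$ and $M$ is large, then $m$ is large and $m^2\le I^2k/M^2$. The last term then dominates. Choose $\epsilon$ small and then $M$ large. □

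PROOF OF LEMMA 6(ii). We construct a law $\tilde Q$ that inserts records at the required spacing, show that its paths are counted by $G_k$, and bound the likelihood ratio. Fix a small $\epsilon>0$ and put $m=\lceil(I+\epsilon)k/w\rceil$. Then $m\to\infty$ and $\ell+m=o(w)$.

*Construction.* The descent has the same law as under $Q$. After it, perform the following *stage* for $i=m,m-1,\dots,1$.

1. Wait for a cycle boundary, possibly the present one, at which $V\le iw$.
2. Let a further $U_i$ cycles pass, where $U_i$ is independent and uniform on $\{0,\dots,\lfloor\epsilon w\rfloor-1\}$.
3. Draw the next cycle conditional on $H=\ell+i$. Call it *mark $i$*.

All other cycles are drawn conditional on $H\le\ell$. A final stage with no mark follows mark 1. The construction stops whenever the network empties. We count the descent as an initial stage.

With probability tending to one, the descent has three properties:

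- $|Y_0|\le k$;
- $(I-\epsilon)k\le V(Y_\zeta)\le mw$;
- $Z$ falls by more than $\ell+m+1$ over every subinterval of length at least $\epsilon w$.

The last follows from Hoeffding's inequality and a union bound. We assume all three.

*Excluding irregular paths.* Choose $C_2$ so that every state with level at most $k$ and either $|x|\le k$ or $V(x)\le(I+1)k$ has size at most $C_2k$. Start the unmodified reversed chain from any such state. For suitable constants $K_2$ and $C_3$, call each of the following a *fault*:

- $K_2k$ steps pass without the network emptying;
- among the first $K_2k$ cycles, a run of at most $\epsilon w+1$ cycles has length greater than $C_3\epsilon w$;
- within $K_2k$ steps, $\theta Z+V(Y)$ exceeds its initial value by more than $\epsilon w$;
- the first $K_2k$ steps contain an $\epsilon w$-thin passage.

Together these have probability at most $e^{-cw}$. For the first use (7), for the second a Chernoff bound, and for the fourth (4). For the third, the probability of moving from $s$ to $s'$ in any given number of steps is at most $\pi(s')/\pi(s)$, and only polynomially many states and times are involved.

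Under $\tilde Q$, consider two consecutive stages, stopped at $\sigma$ or after $K_2k$ cycles if either comes first. Given the past and the delays $U_i$, their law has density at most
$$C(1+C/k)^{K_2k}\rho^{-2(\ell+m)}=e^{o(w)}$$
relative to the unmodified chain, by (6). If they start from a state of the kind specified above, they contain a fault with probability at most $e^{o(w)-cw}$.

In the absence of faults, $V\le iw+C\epsilon w\le(I+1)k$ throughout mark $i$. The next stage therefore starts from another such state. A union bound over the stages shows that, with $\tilde Q$-probability tending to one, the descent has the three listed properties and no two consecutive stages contain a fault. Call such a path *regular*.

*Increments on a regular path.* Step 1 of stage $m$ ends immediately. Mark $m$ is placed before $\sigma$, because $V(Y_\zeta)$ is of order $k$. Thus $J=\ell+m+1<k$, the event $A$ occurs, and $t_{\ell+i}$ lies in mark $i$ whenever that mark is placed. The third property of the descent and the absence of the second fault bound the increments with $j\ge J-1$ by $C\epsilon w$.

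Consider marks $i+1$ and $i$. If step 1 of stage $i$ ends immediately, their values of $V$ differ by at most $C\epsilon w$. Otherwise $V>iw$ one cycle before step 1 ends. Then $V\ge iw-C\epsilon w$ throughout steps 2 and 3, whereas $V\le(i+1)w+C\epsilon w$ throughout mark $i+1$. In both cases the increment is at most $(1+C\epsilon)w$.

Throughout the last mark placed, $V\le(1+C\epsilon)w$. For mark 1 this was shown above. If the last mark is $i+1>1$, then step 1 of stage $i$ has ended by time $\sigma$, and the preceding comparison applies with the empty state in place of mark $i$. Absence of the third fault keeps $V\le(1+C\epsilon)w$ until $\sigma$. This bounds the remaining increments, so $D\le(1+C\epsilon)w$.

Each passage from $t_{j+1}$ to $t_j$ lies within two consecutive stages, so none is $\epsilon w$-thin. Also $|X_j|\le Ck\le k^2$. By (3), every regular path is counted by $G_k((1+C_4\epsilon)w)$ for a constant $C_4$.

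*The likelihood ratio.* The marks can be read from the path, since they are the cycles higher than $\ell$. The path therefore determines $U_i$ for each mark placed, and that mark contributes to $dQ/d\tilde Q$ the factor
$$\lfloor\epsilon w\rfloor P(H=\ell+i)\ge c\rho^i/m.$$
An unfinished delay contributes a factor of at least one. Each other cycle contributes $P(H\le\ell)\ge1-C/k$, and a regular path has at most $(m+1)K_2k$ cycles. Taking $c\le1$, we obtain for large $k$
$$G_k((1+C_4\epsilon)w)\ge\tfrac12e^{-Cm}\prod_{i=1}^m\frac{c\rho^i}{m}=\exp\{-(1+o(1))\theta m^2/2\}.$$
Replace $w$ by $w/(1+C_4\epsilon)$ and take $\epsilon$ small. □
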